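# Characteristic Roots of the Linear Learning Model with Lagged Reinforcement

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A stochastic learning model is commonly examined in two stages. One first derives the mean learning curve, and then the variances and sequential statistics. For the linear model under noncontingent reinforcement, Estes and Suppes [9] carry out both stages. They also consider *contingent reinforcement with lag*, in which the reinforcing event on trial $n$ depends on the response on trial $n-\nu$. In this case their analysis stops at the mean, which obeys a linear difference equation ([8]; [9], equation 5.4) and has a long-term average independent of $\nu$ ([9], Theorem 5.2).

We ask what the lag does to the rates at which all the other statistics change. The mixed moments of order $k$ satisfy a recursion with $\sum_{j\le k}\binom{\nu}{j}$ new characteristic roots, and these are not simply products of the roots for the mean. Nevertheless they can all be described exactly, because the recursion is a transfer matrix of a Heisenberg spin chain coupled to one oscillator.

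Suppose that there are two responses, that the learning parameter satisfies $0<\theta<1$, and that $\nu\ge1$. Let $b=\pi_{11}-\pi_{21}$ be the difference between the two conditional probabilities of reinforcement, assume $b\neq0$, and put

$$q=1-\theta,\qquad \kappa=\theta b/q^{\nu+1}. \tag{1.1}$$

We prove (Theorem 5.4) that the roots of order $k$ are exactly the numbers $q^kQ(-1)/Q(0)$, where $Q$ is a monic polynomial of degree $k$ such that $Q(0)\ne0$ and

$$Q(v)\quad\text{divides}\quad (v+1)^\nu Q(v-1)+\kappa v^{\nu+1}Q(v+1). \tag{1.2}$$

The description includes multiplicities and has no exceptional parameter values in the stated range.

We then consider a subject with any number of responses, each of which is reinforced $\nu$ trials after he makes it. The probability that $k\ge2$ given responses, all initially possible, survive to trial $n$ is of the order of $\Lambda_k^n$. With $\mu=\nu+1/\theta$ and $\sigma^2=q/\theta^2$, we prove (Theorem 7.3) that

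$$-\log\Lambda_k=\frac{\sigma^2}{2\mu^3}\,\mathcal E_k\!\left(\frac{\mu}{\sigma^2}\right)\bigl(1+O(1/\mu)\bigr)$$

for fixed $k$ and large $\mu$, uniformly in $\theta$ and $\nu$. Here $\mathcal E_k(\gamma)$ is the ground state energy of $k$ particles of the Lieb–Liniger Bose gas [16], with coupling $\gamma$, on a circle of length one. It follows that, for long lags, responses are lost fastest when $\theta\sim(12/\nu^2)^{1/3}$, whatever the fixed value of $k$.

The earlier work on lags is of a different kind. Lamperti and Suppes [15] and Norman [18] give convergence theorems for broad classes of learning models, without determining the rates exactly. Second-order statistics have been computed for other delayed processes, such as delayed random walks [19]. Dahmen, Hinrichsen, and Kinzel [6] treat a delay as a spatial dimension. For the survival problem, the closest results are limit theorems for coalescing lineages with dormancy [12] and on a circle ([5], [7]). We know of no earlier connection between the lagged learning model and integrability.

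Our tools are borrowed from the theory of spin chains.

- Discarding triangular terms of a stochastic operator to expose a spin chain is familiar from reaction-diffusion processes [1].
- The commuting operators come from the standard construction [10]. The oscillator factor appears in [14] and [3], and similar factors are combined with spins in [4] and [2].
- Quadratic equations for transfer matrix eigenvalues are used in separation of variables (see [13]), and counting solutions after a deformation is the method of [20].

For the ordinary homogeneous chain, completeness is a theorem of Mukhin, Tarasov, and Varchenko [17]. There some singular solutions must be kept and others rejected [11]. In our case all of them can be rejected, which is the meaning of the condition $Q(0)\ne0$.

As to scope, we determine the roots, but not the coefficients with which they enter a given statistic. More than two responses are considered only under the schedule of Section 7.

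## 2. Axioms and Notation

There are responses $A_1,\dots,A_r$ and corresponding reinforcing events $E_1,\dots,E_r$. We write $p_{i,n}$ for the probability of $A_i$ on trial $n$ for an individual subject. It is a random variable, denoted by $p_{xi,n}$ in [9]. The initial probabilities are fixed, and so are $\nu$ fictitious responses on trials $1-\nu,\dots,0$, which serve to start the schedule.

**DEFINITION 2.1.** *Let $0<\theta<1$, let $\nu\geq1$, and let $(\pi_{ji})$ be a stochastic matrix. The linear model with lag $\nu$ is defined by three axioms.*

*Axiom 1. Given the preceding trials, the response on trial $n$ is $A_i$ with probability $p_{i,n}$.*

*Axiom 2. Given these trials and this response, the reinforcing event is $E_i$ with probability $\pi_{ji}$, where $A_j$ is the response on trial $n-\nu$.*

*Axiom 3. If $E_i$ occurs on trial $n$, then $p_{i,n+1}=qp_{i,n}+\theta$. Otherwise $p_{i,n+1}=qp_{i,n}$.*

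Until Section 7 we take $r=2$. Let $a_n$ be the indicator of $A_1$ on trial $n$. Then

$$X_n=(p_{1,n},a_{n-1},\dots,a_{n-\nu})$$

is a Markov chain. We call its coordinates $y_0,\dots,y_\nu$ and its transition operator $U$, so that $UF(y)=\mathbb E(F(X_{n+1})\mid X_n=y)$.

Let $\mathcal P_k$ be the complex span of the monomials $y_0^my_1^{\epsilon_1}\cdots y_\nu^{\epsilon_\nu}$ of degree at most $k$, where each $\epsilon_j$ is $0$ or $1$. A monomial of degree exactly $k$ is determined by its *support* $S=\{j\ge1:\epsilon_j=1\}$, which may be any subset of $\{1,\dots,\nu\}$ with $|S|\le k$. The number of these monomials is $d_k=\sum_{j\le k}\binom\nu j$.

## 3. Recursions for Mixed Moments

Let $W$ be the span of monomials of the same form in variables $x_0,\dots,x_\nu$, and let $W_k$ be its part of degree $k$. Define an operator $T$, preserving each $W_k$, by

$$T(x_0^mx_1^{\epsilon_1}\cdots x_\nu^{\epsilon_\nu})=x_0^{\epsilon_1}x_1^{\epsilon_2}\cdots x_{\nu-1}^{\epsilon_\nu}\,(x_0^m+\kappa m x_0^{m-1}x_\nu). \tag{3.1}$$

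**THEOREM 3.1.** *The operator $U$ preserves $\mathcal P_k$, and the operator it induces on $\mathcal P_k/\mathcal P_{k-1}$ is similar to $q^kT$ on $W_k$.*

PROOF. Given $X_n$, the response and the reinforcing event of trial $n$ are independent. Hence $U$ sends $y_0^my_1^{\epsilon_1}\cdots y_\nu^{\epsilon_\nu}$ to

$$y_0^{\epsilon_1}\cdots y_{\nu-1}^{\epsilon_\nu}\Bigl\{(qy_0)^m+(\pi_{21}+by_\nu)\bigl[(qy_0+\theta)^m-(qy_0)^m\bigr]\Bigr\}.$$

The part of highest degree is

$$y_0^{\epsilon_1}\cdots y_{\nu-1}^{\epsilon_\nu}\bigl\{q^my_0^m+m\theta bq^{m-1}y_0^{m-1}y_\nu\bigr\}. \tag{3.2}$$

The substitution $x_j=q^jy_j$ turns this rule into $q^k$ times (3.1). Q.E.D.

**DEFINITION 3.2.** *The characteristic roots of order $k$ are the $d_k$ eigenvalues of $q^kT$ on $W_k$.*

If $F\in\mathcal P_k$, then for large $n$ the expectation $\mathbb EF(X_n)$ is a linear combination of terms $n^j\lambda^n$, where $\lambda$ runs over the roots of order at most $k$. Conversely, each such root is an eigenvalue of $U$ on $\mathcal P_k$.

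These expectations include the $k$th moment of $p_{1,n}$. They also include the probability of any pattern of responses on $k$ successive trials, since $\mathbb E(a_nF(X_{n+1})\mid X_n)=U(y_1F)(X_n)$.

## 4. Some Commuting Operators

We now embed $T$ in a commuting family. For later use we allow $\kappa$ to be any complex number, introduce further complex parameters $\xi=(\xi_1,\dots,\xi_\nu)$, and put

$$D(v)=\prod_{j=1}^\nu(v-\xi_j).$$

The learning model will correspond to $\xi=0$.

Identify $W$ with $\mathbb C[x]\otimes(\mathbb C^2)^{\otimes\nu}$, where $x=x_0$ and the basis $|0\rangle,|1\rangle$ of the $j$th factor records $\epsilon_j$. Adjoin an auxiliary copy of $\mathbb C^2$, labeled $\alpha$. Let $\Pi_{\alpha j}$ exchange the factors $\alpha$ and $j$. With $\partial=d/dx$, set

$$R_{\alpha j}(v)=v+\Pi_{\alpha j},\qquad L_\alpha(v)=\begin{pmatrix}1&x\\ \kappa\partial&\kappa(v+x\partial)\end{pmatrix},$$

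where the rows and columns of $L_\alpha$ refer to the factor $\alpha$ and are numbered $0,1$. Taking the trace over that factor, define

$$T(v)=\operatorname{tr}_\alpha M_\alpha(v),\qquad M_\alpha(v)=L_\alpha(v)R_{\alpha1}(v-\xi_1)\cdots R_{\alpha\nu}(v-\xi_\nu).$$

Two properties of a polynomial $t(v)$ will recur:

$$t(v)=(\kappa v+1+\kappa k)D(v)+\text{terms of degree less than }\nu, \tag{4.1}$$

$$t(v)t(v-1)\equiv\kappa(v-1)D(v+1)D(v-1)\pmod{D(v)}. \tag{4.2}$$

**THEOREM 4.1.** *The operators $T(v)$ preserve $W_k$ and have the following properties.*

(i) *They commute with one another.*

(ii) *On $W_k$, the operator polynomial $T(v)$ satisfies (4.1) and (4.2).*

(iii) *If $\xi=0$, then $T(0)=T$.*

(iv) *If $\kappa=0$, then $T(v)$ is triangular on $W_k$, with diagonal entries*

$$t_S(v)=\prod_{j\in S}(v-\xi_j)\prod_{j\notin S}(v-\xi_j+1),\qquad |S|\le k.$$

PROOF. Each factor of $M_\alpha$ preserves degree when the auxiliary vector $|1\rangle$ is given degree one. Hence the trace preserves $W_k$.

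(i) Adjoin a second auxiliary factor $\beta$. Every factor $Y$ of $M$ satisfies

$$R_{\alpha\beta}(u-v)Y_\alpha(u)Y_\beta(v)=Y_\beta(v)Y_\alpha(u)R_{\alpha\beta}(u-v). \tag{4.3}$$

For the factors $R$ this is Yang's identity, obtained by multiplying out the transpositions.

For $L$ with $\kappa=1$, put $G=L(0)$. Then (4.3) is equivalent to

$$[G_{ij},G_{hl}]=\delta_{i1}\delta_{l1}G_{hj}-\delta_{h1}\delta_{j1}G_{il},$$

which follows from $[\partial,x]=1$, $[x\partial,x]=x$, and $[x\partial,\partial]=-\partial$. For general $\kappa$ we multiply $L$ on the left by $K=\operatorname{diag}(1,\kappa)$. This preserves (4.3), because $K\otimes K$ commutes with $R$.

Applying (4.3) factor by factor gives the same relation for $M$. For $u-v\ne\pm1$ the matrix $R(u-v)$ is invertible, and the trace over $\alpha,\beta$ gives $T(u)T(v)=T(v)T(u)$. The remaining values follow by continuity.

(ii) Up to terms of degree less than $\nu$, the two diagonal entries of $M_\alpha(v)$ on $W_k$ are $v^\nu$ and $\kappa vD(v)+\kappa kv^\nu$. This gives (4.1).

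Next, $T(v)T(v-1)$ is the trace over $\alpha,\beta$ of the product of the operators $Y_\alpha(v)Y_\beta(v-1)$. By (4.3), each of these preserves the subspace antisymmetric in $\alpha,\beta$. It acts there as

$$Y_{00}(v)Y_{11}(v-1)-Y_{01}(v)Y_{10}(v-1).$$

This equals $\kappa(v-1)$ for $L$ and $(v-\xi_j)^2-1$ for the $j$th factor $R$. The antisymmetric subspace therefore contributes the right side of (4.2) to the trace.

At $v=\xi_j$ the $j$th operator is

$$\Pi_{\alpha j}(\Pi_{\beta j}-1)=(\Pi_{\alpha\beta}-1)\Pi_{\alpha j},$$

whose image is antisymmetric. Thus the contribution of the quotient space vanishes at each $\xi_j$. This proves (4.2) for distinct $\xi_j$, and by continuity for all $\xi$.

(iii) The product $\Pi_{\alpha1}\cdots\Pi_{\alpha\nu}$ moves the content of factor $j$ to factor $j-1$ for $j\ge2$, that of factor $1$ to $\alpha$, and that of $\alpha$ to factor $\nu$. Hence $T(0)$ shifts the indices down and replaces $x^m$ by $L_{0\epsilon_1}(0)x^m+x_\nu L_{1\epsilon_1}(0)x^m$. This is (3.1).

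(iv) When $\kappa=0$, only the entry $M_{00}$ contributes. The auxiliary factor starts in state $|0\rangle$ and meets the factors $\nu,\dots,1$ and then $x$. Any term in which it changes state carries units of degree to lower indices, and so decreases $\sum_{j\in S}j$. The remaining term is multiplication by $t_S(v)$. Q.E.D.

By (i), the operators $T(v)$ on $W_k$ can be made triangular simultaneously. We call the $d_k$ diagonal entries their *joint eigenvalues*. Each is a polynomial satisfying (4.1) and (4.2).

## 5. The General Theorem on Characteristic Roots

Fix $k\ge1$. For polynomials $t$ and $Q$, write

$$B_tQ(v)=t(v)Q(v)-D(v+1)Q(v-1)-\kappa vD(v)Q(v+1).$$

The equation $B_tQ=0$ is known as Baxter's equation.

**DEFINITION 5.1.** *A monic polynomial $Q$ of degree $k$ is a solution if $B_tQ=0$ for some polynomial $t=t_Q$. A solution is admissible if $Q(\xi_j)\neq0$ for every $j$.*

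Thus $Q$ is a solution when a certain remainder on division by $Q$ vanishes. This is a system of $k$ polynomial equations in the $k$ coefficients of $Q$. The *multiplicity* of an isolated solution is its usual multiplicity as a zero of that system.

**THEOREM 5.2.** *In (i)–(iii), assume $\kappa\ne0$.*

(i) *If $t$ satisfies (4.1), there is a unique monic $Q$ of degree $k$ with $\deg B_tQ<\nu$. Its coefficients are polynomials in $\xi$, $\kappa^{\pm1}$, and the coefficients of $t$.*

(ii) *If $Q$ is an admissible solution, then $t_Q$ satisfies (4.1) and (4.2).*

(iii) *If $\xi=0$ and $Q$ is a solution for which $t_Q$ satisfies (4.2), then $Q$ is admissible.*

(iv) *Near any point $(\kappa,\xi)$ at which no $\xi_i-\xi_j$ equals $1$, the polynomials satisfying (4.1) and (4.2) are uniformly bounded. For each such point they are finite in number.*

PROOF. (i) Expansion gives

$$B_tv^i=\kappa(k-i)v^{i+\nu}+\text{lower terms}. \tag{5.1}$$

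The coefficients of $Q$ are therefore determined successively from the top.

(ii) Expanding $t=t_Q$ at infinity gives (4.1). Modulo $D(v)$, Baxter's equation at $v$ and at $v-1$ reads

$$t(v)Q(v)\equiv D(v+1)Q(v-1),\qquad t(v-1)Q(v-1)\equiv\kappa(v-1)D(v-1)Q(v).$$

Eliminate $Q(v-1)$ and cancel $Q(v)$, which is prime to $D$.

(iii) By hypothesis,

$$t(v)t(v-1)-\kappa(v+1)^\nu(v-1)^{\nu+1}=v^\nu f(v)$$

for a polynomial $f$. Performing the same elimination without reduction, and dividing by $v^\nu$, we get

$$f(v)Q(v)=(v+1)^\nu Q(v-2)+\kappa v\,t(v-1)Q(v+1).$$

Hence $Q(-2)=f(0)Q(0)$. Baxter's equation at $0$ gives

$$Q(-1)=t(0)Q(0). \tag{5.2}$$

If $Q(0)=0$, then $Q$ vanishes at $-1$ and $-2$. Baxter's equation at $-2,-3,\dots$ then makes it vanish at every negative integer, which is impossible.

(iv) Suppose that a sequence of such polynomials is unbounded while the parameters converge to the given point. After normalization, a subsequence tends to a polynomial $s\ne0$, of degree less than $\nu$, such that $D(v)$ divides $s(v)s(v-1)$. Then $D=D_1D_2$, where both $D_1(v)$ and $D_2(v+1)$ divide $s(v)$. These two polynomials are coprime, so $\deg s\ge\nu$, a contradiction. Finally, a bounded complex algebraic set is finite. Q.E.D.

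Call $(\kappa,\xi)$ *regular* if $\kappa\ne0$ and the following three conditions hold:

- the $d_k$ joint eigenvalues are distinct;
- they are exactly the polynomials $t_Q$ with $Q$ admissible;
- the Jacobian of the system in Definition 5.1 is nonsingular at every admissible solution.

We first find some regular points, far from the learning model.

**THEOREM 5.3.** *Let $\xi^\circ$ have no integer differences $\xi_i^\circ-\xi^\circ_j$ for $i\ne j$. Then every $(\kappa,\xi)$ sufficiently near $(0,\xi^\circ)$, with $\kappa\ne0$, is regular.*

PROOF. At $\kappa=0$, conditions (4.1) and (4.2) say that $t$ is monic of degree $\nu$ and that $t(\xi_j)t(\xi_j-1)=0$ for each $j$. They are satisfied by just the $2^\nu$ polynomials $t_S$, with $S\subseteq\{1,\dots,\nu\}$. At each of these the Jacobian is nonsingular, since a vector in its kernel would be a polynomial of degree less than $\nu$ vanishing at the $\nu$ zeros of $t_S$.

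By the implicit function theorem and Theorem 5.2(iv), exactly $2^\nu$ polynomials $\tilde t_S$ satisfy (4.1) and (4.2) at nearby parameter values, one close to each $t_S$. By Theorem 4.1(iv) and continuity of eigenvalues, the joint eigenvalues are the $\tilde t_S$ with $|S|\le k$, each occurring once.

If $Q$ is admissible, then $t_Q=\tilde t_S$ for some $S$. Suppose that this happens, for a fixed $S$, along a sequence of parameters tending to $(0,\xi^\circ)$. After normalization, a subsequence of the $Q$ tends to a nonzero $Q_0$ of degree at most $k$ with

$$t_S(v)Q_0(v)=D(v+1)Q_0(v-1).$$

Comparison of the second coefficients gives $|S|=\deg Q_0\le k$. So in a small enough neighborhood every admissible solution yields a joint eigenvalue. Distinct solutions yield distinct ones, by Theorem 5.2(i).

It remains to construct a nonsingular admissible solution for each $S$ with $|S|\le k$. Suppose that the zeros of $Q$ are distinct and that no two differ by $1$. Then $Q$ is a solution exactly when each zero $w$ satisfies

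$$D(w+1)=\kappa wD(w)\prod_{w'\ne w}\frac{w-w'+1}{w-w'-1}, \tag{5.3}$$

the product being over the other zeros. Put $\kappa=\varepsilon^2$. We seek zeros $u_j$ near $\xi_j-1$ for $j\in S$, together with $k-|S|$ large zeros $\varepsilon^{-2}(1+\varepsilon \eta_l)$.

For a large zero, divide (5.3) by $D(w)$, take the difference of the two sides, and divide by $\varepsilon$. When the $\eta_l$ are distinct, all the equations are then holomorphic at $\varepsilon=0$, where they become

$$D(u_j+1)=0,\qquad \eta_l+\sum_{l'\ne l}\frac2{\eta_l-\eta_{l'}}=0.$$

The first group has the nonsingular solution $u_j=\xi_j-1$. For the second, let $h$ minimize

$$\tfrac12\sum_l h_l^2-2\sum_{l'<l}\log(h_l-h_{l'})$$

over increasing real sequences. (This is Stieltjes's description of the zeros of a Hermite polynomial.) Then $\eta=\sqrt{-1}\,h$ is a solution. Its Jacobian is the Hessian of the displayed function, which is positive definite.

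The implicit function theorem now gives a nonsingular solution of (5.3) for small $\varepsilon\ne0$ and $\xi$ near $\xi^\circ$. It is admissible, since its zeros are large or near the points $\xi_j-1$. Distinct zeros are local coordinates for $Q$, and the equations (5.3) are, up to nonzero factors, the values of the remainder at these zeros. Hence the solution is also nonsingular in the sense required.

Finally, as $\varepsilon\to0$,

$$t_Q(v)\to D(v+1)\prod_{j\in S}\frac{v-\xi_j}{v-\xi_j+1}=t_S(v),$$

so that $t_Q=\tilde t_S$. Q.E.D.

We can now return to $\xi=0$.

**THEOREM 5.4.** *Consider the two-response linear model with lag $\nu\ge1$, with $0<\theta<1$ and $\pi_{11}\ne\pi_{21}$. For each $k\ge1$ there are finitely many monic polynomials $Q$ of degree $k$ that satisfy (1.2) and $Q(0)\ne0$. The characteristic polynomial of order $k$ is*

$$\det\bigl(\lambda-q^kT\,\big|\,W_k\bigr)=\prod_Q\left(\lambda-q^k\frac{Q(-1)}{Q(0)}\right)^{\operatorname{mult}Q},$$

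*where the product is over these polynomials.*

PROOF. Regularity can be expressed by polynomial equations, their negations, and quantifiers over $\mathbb C$. By Chevalley's theorem, the regular points therefore form a constructible set. By Theorem 5.3 this set contains a nonempty open set. It thus contains the complement of an algebraic hypersurface and is dense.

Apply the formulas of Theorem 5.2(i) to the commuting coefficients of $T(v)$ on $W_k$. They give an operator polynomial $\mathbf Q(v)$, depending continuously on $(\kappa,\xi)$ for $\kappa\ne0$. At a regular point the $T(v)$ are simultaneously diagonalizable, and $\mathbf Q$ satisfies Baxter's equation with $t(v)$ replaced by $T(v)$. By density it does so everywhere.

Consequently every joint eigenvalue $Q$ of $\mathbf Q$ is a solution, and the corresponding joint eigenvalue of $T(v)$ is $t_Q$. At the point $(\kappa,0)$ given by (1.1), these solutions are admissible by Theorem 5.2(iii).

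Conversely, let $Q$ be any admissible solution at $(\kappa,0)$. There are finitely many of these, by Theorem 5.2(i), (ii), and (iv). Since admissibility is an open condition, $Q$ is an isolated solution. Choose a small closed ball about $Q$ that contains no other solution and no polynomial vanishing at $0$.

Under a small perturbation, an isolated zero of $k$ holomorphic functions of $k$ variables splits into zeros of the same total multiplicity. At a regular point near $(\kappa,0)$, all solutions in the ball are admissible, and hence simple. The ball therefore contains exactly $\operatorname{mult}Q$ joint eigenvalues of $\mathbf Q$.

Let the regular point tend to $(\kappa,0)$. Joint eigenvalues, counted with multiplicity, vary continuously; this follows by triangularizing with unitary matrices and passing to a convergent subsequence. Thus $Q$ occurs exactly $\operatorname{mult}Q$ times as a joint eigenvalue of $\mathbf Q$ at $(\kappa,0)$.

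By (5.2), the corresponding eigenvalue of $T=T(0)$ is $Q(-1)/Q(0)$. Q.E.D.

## 6. Some Special Cases

We keep the hypotheses of Theorem 5.4. Suppose that the zeros $v_j$ of $Q$ are nonzero and distinct, and that no two differ by $1$. Put $z_j=q(v_j+1)/v_j$. Then the characteristic root is $z_1\cdots z_k$, and (5.3) becomes

$$z_j^\nu(z_j-q)=(-1)^{k-1}\theta b\prod_{l\ne j}\frac{z_jz_l-2qz_j+q^2}{z_jz_l-2qz_l+q^2},\qquad j=1,\dots,k. \tag{6.1}$$

For $k=1$ this is $z^\nu(z-q)=\theta b$, the characteristic equation of the mean learning curve in [9]. The higher orders are thus governed by $k$ copies of that equation, coupled in pairs.

When the order is at least as large as the lag, $Q$ can be eliminated. What remains is a system of $\nu$ quadratic equations in $\nu$ unknowns, with $k$ entering only as a coefficient.

**THEOREM 6.1.** *If $k\ge\nu$, the roots of order $k$ are the numbers $q^kt(0)$, where $t(v)=\kappa v^{\nu+1}+(1+\kappa k)v^\nu+\cdots$ is a polynomial satisfying*

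$$t(v)t(v-1)\equiv\kappa(v+1)^\nu(v-1)^{\nu+1}\pmod{v^\nu}.$$

PROOF. Every root has this form, by Theorem 4.1.

Conversely, let $t$ be such a polynomial. By (5.1), $B_t$ maps polynomials of degree at most $k$ into the $(k+\nu)$-dimensional space of polynomials of degree less than $k+\nu$. By the congruence, each image $Z$ satisfies

$$t(v-1)Z(v)+(v+1)^\nu Z(v-1)\equiv0\pmod{v^\nu}.$$

These are $\nu$ independent linear conditions, because $k+\nu\ge2\nu$ allows the first $\nu$ Taylor coefficients at $0$ and at $-1$ to be prescribed freely. The image therefore has dimension at most $k$, and $B_tQ=0$ for some $Q\neq0$.

By (5.1), $Q$ has degree $k$. Once made monic, it is admissible by Theorem 5.2(iii), and Theorem 5.4 applies. Q.E.D.

For lag one, for example, the roots of order $k$ are $q^k\lambda$, where

$$\lambda^2-[1+(k-1)\kappa]\lambda-\kappa=0.$$

This can be checked directly from (3.1). It also shows why we require $Q(0)\ne0$. The polynomial $v(v+1)$ satisfies (1.2), but it has $t_Q(0)=-1$, which does not solve the quadratic for $k=2$.

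## 7. Application to Self-Reinforcement

Now let $r\ge k\ge2$ and let $(\pi_{ji})$ be the identity matrix. The experimenter then reinforces whichever response the subject made $\nu$ trials earlier. We ask how long the subject retains a repertory of $k$ responses.

With $b=1$, the matrix (3.2) in degree $k$ is nonnegative. It is also primitive. Indeed, the first term of (3.2), applied $\nu$ times, leads from any support to the empty support and keeps it there, and suitable choices of the two terms lead from the empty support to any other. Let $\Lambda_k$ be its Perron root.

**THEOREM 7.1.** *Suppose that $p_{i,1}>0$ for $i\le k$. Let $P_n$ be the probability that each of $A_1,\dots,A_k$ occurs on trial $n$ or later. Then $P_n/\Lambda_k^n$ is bounded above and below by positive constants independent of $n$.*

PROOF. Let $y_0^{(i)}=p_{i,n}$, and for $1\le j\le\nu$ let $y_j^{(i)}$ be the indicator of $A_i$ on trial $n-j$. These variables make up the state $X_n$. Consider the products

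$$y^{(1)}_{j_1}\cdots y^{(k)}_{j_k}.$$

Such a product vanishes if a positive index is repeated. Among the remaining products, let $G_S$ be the average of those whose set of positive indices is $S$.

Only one response is reinforced on each trial. Hence for a set $I$ of $m$ responses,

$$\prod_{i\in I}\bigl(qy_0^{(i)}+\theta y_\nu^{(i)}\bigr)=q^m\prod_{i\in I}y_0^{(i)}+\theta q^{m-1}\sum_{i\in I}y^{(i)}_\nu\prod_{l\in I\setminus\{i\}}y_0^{(l)}.$$

On averaging over the labels, we see that $U$ acts on the $G_S$ exactly by the matrix (3.2) with $b=1$. Since $G_\emptyset(X_1)>0$, the Perron–Frobenius theorem shows that $\Lambda_k^{-n}\mathbb EG_S(X_n)$ has a positive limit for every $S$.

Given $X_n$, the probability that $A_1,\dots,A_k$ occur in order on trials $n,\dots,n+k-1$ is at least $q^{k(k-1)/2}G_\emptyset(X_n)$. This gives the lower bound.

For the upper bound, put $N_i=\sum_{j=0}^\nu y_j^{(i)}$. If $A_i$ does not occur on trials $n,\dots,n+s-1$, then $p_{i,n+s}\le q^{s-\nu}N_i$. By successive conditioning, the probability, given $X_n$, that each $A_i$ first recurs on trial $n+s_i$ is at most $\prod_iq^{s_i-\nu}N_i$. Summing over the $s_i$ gives

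$$P_n\le(\theta q^\nu)^{-k}\,\mathbb E(N_1\cdots N_k).$$

The product $N_1\cdots N_k$ is a fixed linear combination of the $G_S$. Q.E.D.

To estimate $\Lambda_k$, we introduce

$$\mu=\nu+1/\theta,\qquad\sigma^2=q/\theta^2,\qquad\gamma=\mu/\sigma^2,\qquad\rho=\min(1,\sqrt\gamma).$$

Apart from initial effects, each response may be regarded as a copy of an earlier one, at a distance equal to $\nu$ plus a geometric variable. The numbers $\mu$ and $\sigma^2$ are the mean and variance of that distance. From here on $i=\sqrt{-1}$, we write $w_{jl}=w_j-w_l$, and all constants, including those implied by $O$, depend only on $k$.

The Lieb–Liniger equations for the ground state [16] are

$$F_j(w):=w_j+2\sum_{l\ne j}\arctan\frac{w_{jl}}\gamma-\pi(2j-k-1)=0,\qquad j=1,\dots,k. \tag{7.1}$$

As observed in [22], $F$ is the gradient of a convex function on $\mathbb R^k$. Its Hessian is the identity plus a positive semidefinite matrix, so (7.1) has a unique real solution $w^*$. By uniqueness, $w^*_{k+1-j}=-w^*_j$. We define

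$$\mathcal E_k(\gamma)=\sum_j(w_j^*)^2,\qquad g(\gamma)=\frac{\mathcal E_k(\gamma)}{k(k-1)\gamma}.$$

The following elementary estimates are included for completeness.

**THEOREM 7.2.** *There are positive constants $c,C$ such that, for all $\gamma>0$,*

$$|w_j^*|\le C\rho,\qquad w^*_{j+1}-w^*_j\ge c\rho,\qquad g(\gamma)\le1-c\rho^2.$$

*Moreover, $g(\gamma)=1-\gamma/12+O(\gamma^2)$ as $\gamma\to0$, and $\mathcal E_k(\gamma)\to\pi^2k(k^2-1)/3$ as $\gamma\to\infty$.*

PROOF. We omit the asterisk. The increasing function $x+2\sum_l\arctan((x-w_l)/\gamma)$ takes the value $\pi(2j-k-1)$ at $w_j$, so the $w_j$ increase with $j$. Thus (7.1) gives

$$w_j=2\sum_{l\ne j}\arctan\frac\gamma{w_{jl}},\qquad \mathcal E_k=2\sum_{l<j}w_{jl}\arctan\frac\gamma{w_{jl}}. \tag{7.2}$$

It follows that $|w_j|\le\pi k$ and $\mathcal E_k\le k(k-1)\gamma$, which proves the first bound.

Let $d=w_{j+1}-w_j$. Summing the first formula of (7.2) over the indices greater than $j$ gives $2\arctan(\gamma/d)\le k^2\sqrt\gamma$. Hence $d\ge\sqrt\gamma/k^2$ when $\gamma\le k^{-4}$. For larger $\gamma$, the increasing function above has slope at most $1+2k^5$, so $d\ge2\pi/(1+2k^5)$. This proves the second bound.

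By (7.2), $g$ is the average of $(\arctan x)/x$ over the values $x=\gamma/w_{jl}$ with $l<j$. These values are at least $\rho/(2C)$, and the third bound follows.

For small $\gamma$, expand (7.2), using $\gamma/w_{jl}=O(\sqrt\gamma)$:

$$w_j=2\gamma\sum_{l\ne j}w_{jl}^{-1}+O(\gamma^{3/2}),\qquad \mathcal E_k=k(k-1)\gamma-\tfrac23\gamma^3\sum_{l<j}w_{jl}^{-2}+O(\gamma^3).$$

When the first relation is squared and summed over $j$, the cross terms cancel in threes, leaving $\mathcal E_k=8\gamma^2\sum_{l<j}w_{jl}^{-2}+O(\gamma^2)$. Substitution into the second relation gives the expansion of $g$.

As $\gamma\to\infty$, (7.1) gives $w_j\to\pi(2j-k-1)$. Q.E.D.

**THEOREM 7.3.** *For each $k\ge2$ there is a number $\mu_0$ such that, uniformly over all $\nu\ge1$ and $0<\theta<1$ with $\mu\ge\mu_0$,*

$$-\log\Lambda_k=\frac{\sigma^2}{2\mu^3}\,\mathcal E_k(\gamma)\bigl(1+O(1/\mu)\bigr).$$

PROOF. We construct a solution of (1.2), evaluate its characteristic root, and then show that this root is $\Lambda_k$.

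Put $m=\theta\mu=1+\nu\theta$ and $\delta=\rho/m$. If $q\ge\frac12$, then $\delta^2\le\gamma/m^2=1/(q\mu)$. If $q<\frac12$, then $\delta^2\le1/m=1/(\theta\mu)$. In either case

$$\delta^2\le2/\mu. \tag{7.3}$$

We seek the zeros of $Q$ in the form

$$v_j=\frac q\theta+\frac{iw_j}\gamma=\frac q\theta(1-\zeta_j),\qquad\zeta_j=-\frac{iw_j}m.$$

Since $\kappa=\theta/q^{\nu+1}$, we have, for $|\zeta|<1$,

$$\frac{(v+1)^\nu}{\kappa v^{\nu+1}}=\frac{(1-q\zeta)^\nu}{(1-\zeta)^{\nu+1}}=\exp\sum_{n\ge1}\frac{c_n\zeta^n}n,\qquad c_n=1+\nu(1-q^n).$$

Here $c_1=m$ and $c_n\le nm$. Write the exponent as $-i(w+h(w))$. For $w=O(\rho)$ and large $\mu$, the series gives

$$h(w)=\beta w^2+O(\rho\delta^2),\qquad|\beta|\le1/m,\qquad h'(w)=O(\delta), \tag{7.4}$$

where $\beta$ does not depend on $w$. Also

$$\frac{v_j-v_l+1}{v_j-v_l-1}=-\exp\Bigl(2i\arctan\frac{w_{jl}}\gamma\Bigr).$$

Therefore (5.3), with $\xi=0$, is satisfied whenever

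$$F_j(w)+h(w_j)=0,\qquad j=1,\dots,k. \tag{7.5}$$

Consider the complex ball of radius $\eta\rho$ about $w^*$, where $\eta$ is a small constant. By Theorem 7.2, each difference $x=w_{jl}$ in this ball satisfies $|x|\ge c\rho/2$ and $|\operatorname{Im}x|\le\frac12|\operatorname{Re}x|$. Thus $\arctan(x/\gamma)$ is holomorphic there. Its second derivative is

$$O\!\left(\frac{\gamma|x|}{(\gamma^2+|x|^2)^2}\right)=O(1/\rho),$$

as one sees by treating $\gamma\le1$ and $\gamma\ge1$ separately.

Let $J$ be the Jacobian of $F$ at $w^*$, so that $\|J^{-1}\|\le1$. With $h$ applied coordinatewise, put

$$\Psi(w)=w-J^{-1}\bigl(F(w)+h(w)\bigr).$$

On the ball we have

$$\|\Psi'(w)\|=O\bigl(\delta+\|w-w^*\|/\rho\bigr),\qquad\|\Psi(w^*)-w^*\|=O(\rho\delta).$$

For small $\eta$ and large $\mu_0$, the map $\Psi$ is therefore a contraction of the ball into its interior. Its fixed point $w$ solves (7.5), depends continuously on $\theta$, and satisfies $w-w^*=O(\rho\delta)$. Using the derivative bound once more, together with (7.4), we obtain

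$$w-w^*=-\beta J^{-1}\bigl((w_j^*)^2\bigr)_j+O(\rho\delta^2).$$

The matrix $J$ commutes with the reflection $j\mapsto k+1-j$. The leading term on the right is thus even under this reflection, and so is orthogonal to the odd vector $w^*$. Since also $\sum(w_j^*)^3=0$, it follows that

$$\sum_j\zeta_j^2=-\frac{\mathcal E_k}{m^2}+O(\delta^4),\qquad\sum_j\zeta_j^3=O(\delta^4). \tag{7.6}$$

The $v_j$ are nonzero and have distinct imaginary parts. They are therefore the zeros of an admissible solution, and by Theorem 5.4

$$\Lambda=\prod_j\frac{q(v_j+1)}{v_j}=\prod_j\frac{1-q\zeta_j}{1-\zeta_j}$$

is a characteristic root of order $k$.

Summing (7.5) over $j$ gives $\sum_j\sum_nc_n\zeta_j^n/n=0$. Subtract $1/\mu$ times this identity from $\log\Lambda=\sum_j\sum_n(1-q^n)\zeta_j^n/n$. The linear terms cancel, and we obtain

$$\log\Lambda=\frac1\mu\sum_{n\ge2}\frac{q+\dots+q^{n-1}}n\sum_j\zeta_j^n=-\frac q{2\mu}\left(\frac{\mathcal E_k}{m^2}+O(\delta^4)\right),$$

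where we have used (7.6) and $\zeta_j=O(\delta)$. By Theorem 7.2, $\mathcal E_k/m^2$ is at least a constant times $\delta^2$. Since $q/(\mu m^2)=\sigma^2/\mu^3$, (7.3) gives the asserted formula with $\Lambda$ in place of $\Lambda_k$.

To identify the two, we use a continuity argument in the manner of [21]. Keep $\nu$ fixed and let $\theta$ decrease from its given value to $0$. Then $\mu$ increases, so $\Lambda$ remains defined and continuous, and it tends to $1$.

The matrix $q^kT$ tends to $T$ with $\kappa=0$. By Theorem 4.1(iii) and (iv), this limit has the simple eigenvalue $1$, and all its other eigenvalues are $0$. Hence $\Lambda=\Lambda_k$ for small $\theta$. The set of $\theta$ on which equality holds is closed, and it is open because the Perron root is simple. Equality therefore holds on the whole interval. Q.E.D.

Theorems 7.2 and 7.3 give two limiting laws as $\mu\to\infty$:

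$$-\log\Lambda_k\sim\frac{k(k-1)}{2\mu^2}\quad(\gamma\to0),\qquad\qquad-\log\Lambda_k\sim\frac{\pi^2\sigma^2k(k^2-1)}{6\mu^3}\quad(\gamma\to\infty).$$

The first has the form familiar from pairwise coalescence with dormancy [12], and the second that of coalescing walks on a circle [5]. For long lags the passage between them occurs when $\theta$ is of order $\nu^{-1/2}$.

We close by comparing subjects with different learning parameters. Without a lag, the computation in Theorem 7.1 gives the root $q^{k-1}(q+k\theta)$. This decreases with $\theta$, so a faster learner always loses responses at a faster rate. A long lag changes the conclusion.

**THEOREM 7.4.** *Fix $k\ge2$. For large $\nu$, the rate $-\log\Lambda_k$ attains its maximum over $0<\theta<1$, and any maximizing value $\theta_\nu$ satisfies*

$$\theta_\nu\sim(12/\nu^2)^{1/3}\qquad(\nu\to\infty).$$

PROOF. By Theorem 7.3, uniformly in $\theta$,

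$$H(\theta):=\frac{-2\nu^2\log\Lambda_k}{k(k-1)}=\Bigl(1+\frac1{\theta\nu}\Bigr)^{-2}g(\gamma)\bigl(1+O(1/\nu)\bigr),\qquad\gamma=\frac{\theta+\theta^2\nu}q.$$

Put $\theta=x\nu^{-2/3}$. Uniformly for $x$ in compact subsets of $(0,\infty)$, Theorem 7.2 gives

$$H(\theta)=1-\Bigl(\frac2x+\frac{x^2}{12}+o(1)\Bigr)\nu^{-1/3}.$$

Suppose that $H(\theta)$ is at least its value at $x=1$. The bound $g\le1-c\rho^2$ then forces both $1/(\theta\nu)$ and $\gamma$ to be $O(\nu^{-1/3})$. Since $\gamma\ge\theta^2\nu$, this confines $x$ to a fixed compact subset of $(0,\infty)$.

The maximum is therefore attained, and the maximizing $x$ tends to the unique minimum point of $2/x+x^2/12$, which is $12^{1/3}$. Q.E.D.

## References

[1] Alcaraz, F. C., Droz, M., Henkel, M., and Rittenberg, V. Reaction-diffusion processes, critical dynamics, and quantum chains. *Ann. Physics* 230 (1994).

[2] Amico, L., Frahm, H., Osterloh, A., and Ribeiro, G. A. P. Integrable spin-boson models descending from rational six-vertex models. arXiv:cond-mat/0703630.

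[3] Bazhanov, V. V., Łukowski, T., Meneghelli, C., and Staudacher, M. A shortcut to the Q-operator. arXiv:1005.3261.

[4] Bogoliubov, N. M., Bullough, R. K., and Timonen, J. Exact solution of generalized Tavis–Cummings models in quantum optics. *J. Phys. A* 29 (1996).

[5] Cox, J. T. Coalescing random walks and voter model consensus times on the torus in $\mathbb Z^d$. *Ann. Probab.* 17 (1989).

[6] Dahmen, S. R., Hinrichsen, H., and Kinzel, W. Space representation of stochastic processes with delay. arXiv:cond-mat/0703582.

[7] Durrett, R., and Restrepo, M. One-dimensional stepping stone models, sardine genetics and Brownian local time. *Ann. Appl. Probab.* 18 (2008).

[8] Estes, W. K. Theory of learning with constant, variable, or contingent probabilities of reinforcement. *Psychometrika* 22 (1957).

[9] Estes, W. K., and Suppes, P. Foundations of linear models. In R. R. Bush and W. K. Estes (eds.), *Studies in Mathematical Learning Theory*. Stanford University Press, 1959, 137–179.

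[10] Faddeev, L. D. How algebraic Bethe ansatz works for integrable model. arXiv:hep-th/9605187.

[11] Hao, W., Nepomechie, R. I., and Sommese, A. J. On the completeness of solutions of Bethe's equations. arXiv:1308.4645.

[12] Kaj, I., Krone, S. M., and Lascoux, M. Coalescent theory for seed bank models. *J. Appl. Probab.* 38 (2001).

[13] Kitanine, N., Maillet, J.-M., and Niccoli, G. Open spin chains with generic integrable boundaries: Baxter equation and Bethe ansatz completeness from SOV. arXiv:1401.4901.

[14] Kuznetsov, V. B., Salerno, M., and Sklyanin, E. K. Quantum Bäcklund transformation for the integrable DST model. *J. Phys. A* 33 (2000).

[15] Lamperti, J., and Suppes, P. Chains of infinite order and their application to learning theory. *Pacific J. Math.* 9 (1959), 739–754.

[16] Lieb, E. H., and Liniger, W. Exact analysis of an interacting Bose gas. I. *Phys. Rev.* 130 (1963).

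[17] Mukhin, E., Tarasov, V., and Varchenko, A. Bethe algebra of homogeneous XXX Heisenberg model has simple spectrum. arXiv:0706.0688.

[18] Norman, M. F. Some convergence theorems for stochastic learning models with distance diminishing operators. *J. Math. Psychol.* 5 (1968), 61–101.

[19] Ohira, T. Oscillatory correlation of delayed random walks. arXiv:cond-mat/9701066.

[20] Tarasov, V., and Varchenko, A. Completeness of Bethe vectors and difference equations with regular singular points. *Internat. Math. Res. Notices* (1995).

[21] Yang, C. N., and Yang, C. P. One-dimensional chain of anisotropic spin-spin interactions. I. *Phys. Rev.* 150 (1966).

[22] Yang, C. N., and Yang, C. P. Thermodynamics of a one-dimensional system of bosons with repulsive delta-function interaction. *J. Math. Phys.* 10 (1969).
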